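# Counting Mixed Columns: A Short Proof of a Uniqueness Theorem for NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurberg, Christensen, Plumbley, Hansen, and Jensen showed that an exact nonnegative matrix factorization (NMF) of a nonzero matrix is unique, up to permutation and scaling, if one factor is sufficiently spread and the other is strongly boundary close. Their proof uses convex duality, a characterization of uniqueness by nested cones, and an induction on the dimension. We prove the same theorem by a single dimension count, without any of these tools. We also recover their version in which the boundary condition is imposed on the positive span of a factor.

## 1. Introduction

Nonnegative data such as images, spectra, and word counts are often modeled as sums of a few nonnegative components [1]. In the exact model, the data matrix is

$$\mathbf R=\mathbf W\mathbf H,\qquad \mathbf W\in\mathbb R_+^{n\times r},\quad \mathbf H\in\mathbb R_+^{r\times m}. \tag{1}$$

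The columns of $\mathbf W$ can be read as the true components only if the data determine them. One therefore wants conditions under which every other nonnegative factorization of the same size is just a reordered and rescaled copy of (1).

The geometric study of nonnegative factorizations goes back to Thomas [2]. Donoho and Stodden [3] used cones to prove uniqueness for a class of models in which one factor is separable, that is, contains a scaled copy of every standard basis vector.

Laurberg et al. [4] call such a factor sufficiently spread. Their main result [4, Theorem 5] is that (1) is unique if the other factor is strongly boundary close. They first characterize uniqueness by the simplicial cones lying between a positive span and a dual cone. They then compute the dual cone, and finally exclude the unwanted cones by induction on $r$. This is the only proof of the full theorem that we know of.

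The closest later argument is due to Gillis and Rajkó [5, Theorem 6]. Assuming $\operatorname{rank}(\mathbf R)=r$, they show by a rank count that a single column of $\mathbf W$ is identifiable if it occurs, up to scale, in $\mathbf R$ and the rows of $\mathbf W$ in which it vanishes have rank $r-1$. Strong boundary closeness guarantees that rank for only one of the columns.

In this paper, we treat all columns at once. We express the columns of $\mathbf W$ in terms of a competing factor and call a column mixed if it uses more than one competing column. If there are $q>0$ mixed columns, then $q-1$ independent vectors turn out to lie in the span of $q-2$ vectors. This contradiction proves the theorem.

Section 2 fixes the notation, and Section 3 recalls the hypotheses. The theorem is proved in Section 4. Section 5 compares the proof with earlier ones, and Section 6 sums up. The Appendix treats the variant for positive spans and is not needed for the main theorem.

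## 2. Fundamentals

The columns of $\mathbf W$ are written $\mathbf w^1,\dots,\mathbf w^r$, and the standard basis vectors of $\mathbb R^r$ are written $\mathbf e^1,\dots,\mathbf e^r$. The *zero set* of $\mathbf w^j$ is

$$\mathcal Z_j=\{\ell \mid W_{\ell j}=0\}. \tag{2}$$

To say that vectors vanish, or are independent, *on* $\mathcal Z_j$ means that their restrictions to these coordinates have that property. A *scaled permutation* is a nonnegative square matrix with exactly one positive entry in each row and in each column.

**Definition 1.** The NMF (1) is *unique* if, whenever $\mathbf R=\mathbf W'\mathbf H'$ with $\mathbf W'\in\mathbb R_+^{n\times r}$ and $\mathbf H'\in\mathbb R_+^{r\times m}$, there is a scaled permutation $\mathbf A$ such that $\mathbf W=\mathbf W'\mathbf A$ and $\mathbf H'=\mathbf A\mathbf H$.

Uniqueness is unaffected by transposing (1), or by renumbering the columns of $\mathbf W$ together with the rows of $\mathbf H$.

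## 3. Matrix Conditions

The next two definitions restate [4, Definitions 5–7]. A matrix has one of these properties when its set of columns does.

**Definition 2.** A set $\mathcal S\subseteq\mathbb R_+^r$ is *sufficiently spread* if, for each $j$ and each $k>0$, some $\mathbf s\in\mathcal S$ satisfies

$$\sum_{i\ne j}s_i<k\,s_j. \tag{3}$$

Our $k$ in (3) is the reciprocal of the one in [4].

**Definition 3.** A set $\mathcal S\subseteq\mathbb R_+^r$ is *boundary close* if, for each pair $i\neq j$ and each $k>0$, some $\mathbf s\in\mathcal S$ satisfies

$$s_j<k\,s_i. \tag{4}$$

It is *strongly boundary close* if, in addition, the following holds for some $z>0$ and some numbering of the coordinates. For each $k>0$ and each $t\in\{1,\dots,r-1\}$, there are $r-t$ vectors $\mathbf s\in\mathcal S$ satisfying

$$s_t<k\sum_{i>t}s_i, \tag{5}$$

whose tails $(s_{t+1},\dots,s_r)$ are the rows of an invertible matrix $\mathbf B$ with condition number $\sigma_{\max}(\mathbf B)/\sigma_{\min}(\mathbf B)\le z$.

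We always use the numbering supplied by Definition 3. As noted in [4], for finite sets such inequalities amount to conditions on zeros.

**Lemma 1.** *If $\mathbf W^T$ is strongly boundary close, then*

*(a) for $i\ne j$, the column $\mathbf w^i$ has a nonzero entry in $\mathcal Z_j$;*

*(b) for $t<r$, the columns $\mathbf w^{t+1},\dots,\mathbf w^r$ are linearly independent on $\mathcal Z_t$.*

*If $\mathbf H$ is sufficiently spread, then*

*(c) for each $j$, some column of $\mathbf H$ is a positive multiple of $\mathbf e^j$.*

*Proof.* Only finitely many vectors $\mathbf s$ are involved. For small enough $k$, each of (3), (4), and (5) can therefore hold only if its left side is zero and its right side is positive. Then (3) gives (c), and (4) gives (a). By (5), the invertible matrix $\mathbf B$ is a submatrix of $\mathbf W$ with rows in $\mathcal Z_t$ and columns $t+1,\dots,r$, which gives (b). $\square$

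## 4. Uniqueness of R

The analysis in [4] takes place under the assumption $\operatorname{rank}(\mathbf R)=r$. We need only $\mathbf R\neq\mathbf 0$, and this only when $r=1$, where Definition 3 imposes no condition.

**Theorem 1** ([4, Theorem 5]). *Let $\mathbf R=\mathbf W\mathbf H\ne\mathbf 0$ be as in (1). If one of $\mathbf W^T$ and $\mathbf H$ is strongly boundary close and the other is sufficiently spread, then the NMF is unique.*

*Proof.* After transposing if necessary, (a), (b), and (c) hold. No column of $\mathbf W$ is zero, by (a) if $r\geq2$ and by $\mathbf R\ne\mathbf 0$ if $r=1$.

Let $\mathbf R=\mathbf W'\mathbf H'$ be another NMF, and let $\mathbf u^1,\dots,\mathbf u^r$ be the columns of $\mathbf W'$. By (c), each $\mathbf w^j$ is a positive multiple of a column of $\mathbf R$. Hence $\mathbf W=\mathbf W'\mathbf A$ for a nonnegative $r\times r$ matrix $\mathbf A$, that is,

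$$\mathbf w^j=\sum_{p=1}^r A_{pj}\,\mathbf u^p. \tag{6}$$

Say that $\mathbf w^j$ *uses* $\mathbf u^p$ if $A_{pj}>0$. In that case $\mathbf u^p$ vanishes on $\mathcal Z_j$, because all terms in (6) are nonnegative. Call $\mathbf w^j$ *pure* if it uses exactly one column of $\mathbf W'$, and *mixed* if it uses more. Let $q$ be the number of mixed columns.

If a pure column $\mathbf w^i$ uses $\mathbf u^p$, then no other column $\mathbf w^j$ does. Otherwise $\mathbf w^i=A_{pi}\mathbf u^p$ would vanish on $\mathcal Z_j$, contrary to (a). The $r-q$ pure columns thus take up $r-q$ columns of $\mathbf W'$, and the mixed columns are combinations of the remaining $q$.

Suppose that $q>0$, and let $\mathbf w^t$ be the first mixed column. It uses at least two of those $q$ columns of $\mathbf W'$, and both vanish on $\mathcal Z_t$. On $\mathcal Z_t$, the $q-1$ later mixed columns therefore lie in the span of $q-2$ vectors. This contradicts (b).

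So all columns are pure, and they use different columns of $\mathbf W'$. In other words, $\mathbf A$ is a scaled permutation.

Finally, the columns of $\mathbf W$ are independent. Indeed, restricting $\mathbf W\mathbf c=\mathbf 0$ to $\mathcal Z_1$ gives $c_2=\dots=c_r=0$ by (b), and then $c_1=0$. The columns of $\mathbf W'$ are therefore independent too, and $\mathbf W'\mathbf H'=\mathbf W'\mathbf A\mathbf H$ gives $\mathbf H'=\mathbf A\mathbf H$. $\square$

The following variation on [4, Example 2] shows that the bound $q-2$ in the count can be attained.

**Example 1.** Let $\mathbf H=\mathbf I$ and

$$\mathbf W=\begin{bmatrix}0&1&2\\0&2&1\\1&0&1\\1&1&0\end{bmatrix}. \tag{7}$$

The zero sets are $\mathcal Z_1=\{1,2\}$, $\mathcal Z_2=\{3\}$, and $\mathcal Z_3=\{4\}$. Conditions (a)–(c) hold, so the NMF is unique. Deleting the second row leaves a square matrix $\overline{\mathbf W}$ that still satisfies (a) but has the two inequivalent factorizations $\overline{\mathbf W}\mathbf I=\mathbf I\overline{\mathbf W}$. With $\mathbf W'=\mathbf I$, all $q=3$ columns are mixed. On the zero set of the first column, the other two span a space of dimension exactly $q-2=1$.

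Laurberg et al. also place the boundary condition on $\operatorname{span}^+(\mathbf W^T)$, the set of nonnegative combinations of the rows of $\mathbf W$. Their Theorem 4 is the case $\mathbf H=\mathbf I$ of the next statement.

**Theorem 2.** *Let $\mathbf R=\mathbf W\mathbf H\ne\mathbf 0$ be as in (1). If $\operatorname{span}^+(\mathbf W^T)$ is strongly boundary close and $\mathbf H$ is sufficiently spread, then the NMF is unique.*

The same count applies. One only has to derive (a) and (b) from this form of the hypothesis, which is done in the Appendix.

## 5. Discussion

The proof in [4] passes through a change of basis $(\mathbf W\mathbf Q,\mathbf Q^{-1}\mathbf H)$, the duality rules of its Lemma 1, the nested cone criterion of its Theorem 1, and the dual cone computed in its Lemma 3. Here these steps are replaced by (6), which is read off from $r$ columns of $\mathbf R$. We do not need to know in advance that $\mathbf A$ is invertible.

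The remaining work in [4] is the induction proving its Theorem 4. Each step uses the rank condition to single out one generator of a competing cone, and then boundary closeness to identify that generator. It then deletes a coordinate and needs the smaller configuration to be strongly boundary close again.

We use the two hypotheses in the opposite order. Boundary closeness alone separates all the pure columns from all the mixed ones, wherever they occur in the numbering. The rank condition is then needed at a single index to rule out mixing. No smaller problem is formed, so no hypothesis has to be inherited.

Several ingredients have precedents. The use of (a) to isolate a component descends from the induction step in [4]. The observation that a used column inherits zeros, followed by a rank count on the zero set, is the argument of [5, Theorem 6]. That count involves all $r$ competing columns, so it needs rank $r-1$, and in Example 1 it applies only to $\mathbf w^1$. Gillis and Rajkó also show how to apply such results sequentially [5, Theorem 8]. Setting aside the terms common to two decompositions is a familiar device, used for nonnegative tensors by Wang and Yuan [6, Theorem 3.7]. Our contribution is to run the count on the mixed columns only. This lowers the required rank from $r-1$ to $q-1$, which is what (b) supplies at the first mixed column.

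## 6. Conclusion

For an exact NMF of a nonzero matrix with one sufficiently spread and one strongly boundary close factor, uniqueness rests on two elementary facts:

(i) a sum of nonnegative numbers is zero only if every term is zero;

(ii) $q-1$ independent vectors cannot lie in the span of $q-2$ vectors.

## Appendix

*Proof of Theorem 2.* The proof of Theorem 1 uses only (a), (b), (c), and $\mathbf R\neq\mathbf 0$. Lemma 1 gives (c), so it suffices to establish (a) and (b).

Suppose that $\mathbf c\in\mathbb R^r$ is such that $\mathbf W\mathbf c$ vanishes on $\mathcal Z_t$. Since $\mathbf W$ has finitely many rows, there is a $C>0$ with

$$|\mathbf c^T\mathbf s|\le C\,s_t \tag{A.1}$$

for every row $\mathbf s^T$ of $\mathbf W$. By the triangle inequality, (A.1) extends to all $\mathbf s\in\operatorname{span}^+(\mathbf W^T)$.

If (a) fails, then $\mathbf w^i$ vanishes on $\mathcal Z_t$ for some $i\neq t$. Taking $\mathbf c=\mathbf e^i$ gives $s_i\le Cs_t$ throughout the positive span. This contradicts (4) with $j=t$ and $k=1/C$.

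If (b) fails at $t$, we can take $\mathbf c=(\mathbf 0,\mathbf x)$, where $\mathbf x\in\mathbb R^{r-t}$ is a unit vector. For any $k>0$, let $\mathbf B$ be the matrix from Definition 3. By (A.1) and (5), we have $|\mathbf B\mathbf x|\le Ck\,\mathbf B\mathbf 1$ entrywise, where $\mathbf 1$ is the all-ones vector. Therefore

$$\sigma_{\min}(\mathbf B)\le\|\mathbf B\mathbf x\|_2\le Ck\,\|\mathbf B\mathbf 1\|_2\le Ck\sqrt r\,\sigma_{\max}(\mathbf B). \tag{A.2}$$

It follows that $1\le Ck\sqrt r\,z$. Since $C$ and $z$ do not depend on $k$, this is false for small $k$. $\square$
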